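# Cluster Sizes for Tight Local Consistency Relaxations in Well-Conditioned Convex MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

The local consistency relaxation of MAP is tight for a continuous Markov Random Field (MRF) whose energy is a sum of convex cluster functions. We ask how large the clusters must be when only the total energy is convex. We consider pairwise MRFs over scalar variables, on graphs of bounded degree, with strongly convex energies of bounded condition number.

We show that the worst-case cluster size is governed by the scale at which the graph can be cut into weakly connected pieces. For every condition number there is a cutting tolerance such that clusters of the corresponding scale make every model convex decomposable, and hence the relaxation tight. Conversely, for every tolerance there is a condition number such that every graph carries a model requiring clusters of a constant fraction of that scale. The lower bound persists when sum-of-squares constraints are added.

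It follows that, on a class of bounded-degree graphs, bounded clusters suffice for each condition number exactly when the class has Property A. On every bounded-degree expander, some well-conditioned convex model requires clusters of linear size. On planar graphs of any degree, clusters of size $6\sqrt\kappa+8$ suffice for condition number $\kappa$.

## 1 INTRODUCTION

A standard approach to MAP inference replaces a distribution over all variables by distributions over small clusters that agree on their overlaps. The resulting local consistency relaxation (LCR) gives a lower bound on the minimum energy. When the bound is tight, it certifies that an assignment is optimal.

Wald and Globerson [21] studied this relaxation for continuous variables. They proved that it is tight when the energy is *convex decomposable* (CD), that is, a sum of convex functions of the clusters. They also showed that convexity of the total energy is not enough: the pairwise relaxation of a Gaussian model that is not CD has value $-\infty$. Their tightness result extends to larger clusters, and every convex energy is CD once a cluster contains all $n$ variables. This leaves a basic question. How large must the clusters be for convexity alone to guarantee tightness?

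We study this question for energies with bounded condition number. On a bounded-degree graph, gradient descent minimizes such an energy at a linear rate independent of $n$, using only communication between neighbors. One might therefore expect bounded clusters to suffice.

This turns out to depend on the graph, through a quantity $s_\varepsilon(G)$ that we call its fragmentation scale. It is the least $k$ such that every induced subgraph has a set of at most $k$ vertices whose edge boundary is at most $\varepsilon$ times its size. Let $k(G,\kappa)$ be the least cluster size $k\ge2$ at which LCR is tight for all pairwise convex MRFs on $G$ with condition number at most $\kappa$. For every graph of maximum degree at most $\Delta$ we prove

$$k(G,\kappa)\le \max\{2,\ s_{\varepsilon(\Delta,\kappa)}(G)\},\qquad k\big(G,\kappa(\Delta,\varepsilon)\big)\ge c(\Delta,\varepsilon)\,s_\varepsilon(G).$$

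The parameters $\varepsilon(\Delta,\kappa)$, $\kappa(\Delta,\varepsilon)$ and $c(\Delta,\varepsilon)>0$ do not depend on $G$ or on its size.

The second inequality is our main result. It holds on every graph of bounded degree, and also for the sum-of-squares strengthening of LCR. Its proof has two new ingredients. The first finds, inside any graph that resists fragmentation, a minor with bounded branch sets that has high degree but is nearly a forest on small sets. The second turns a system of parity constraints on this minor into a smooth pairwise energy over scalars. The energy is convex because true assignments are far from satisfying the constraints. The relaxation behaves as if all of them were satisfied, and returns a value below the minimum.

## 2 MAP IN CONVEX MRFS

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. An MRF on $G$ is a function

$$F(x)=\sum_i f_i(x_i)+\sum_{ij\in E}f_{ij}(x_i,x_j),\qquad x\in\mathbb R^V,$$

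and the MAP problem is to minimize it. We write $|x|$ for the Euclidean norm.

**Definition 1.** *An MRF is $\kappa$-conditioned if $F$ is twice continuously differentiable and $I\preceq\nabla^2F(x)\preceq\kappa I$ for all $x$.*

The individual terms need not be convex. The lower bound $I$ is a normalization, since scaling $F$ does not affect tightness. We use the reparameterization

$$F=F(0)+\sum_i g_i+\sum_{ij\in E}g_{ij},\tag{1}$$

where $g_i(a)=F(ae_i)-F(0)$ and $g_{ij}(a,b)=F(ae_i+be_j)-F(ae_i)-F(be_j)+F(0)$. For a $\kappa$-conditioned model, these functions have bounded second derivatives and $\nabla^2g_{ij}\succeq-\kappa I$.

**Definition 2** ([21]). *An MRF is CD with clusters of size $k$ if it is a sum of convex functions, each depending on at most $k$ variables.*

## 3 LOCAL CONSISTENCY OVER CLUSTERS

### 3.1 THE RELAXATIONS

For $k\ge2$, let $\mathcal M_k$ be the set of families $(p_\alpha)_{\alpha\subseteq V,\,|\alpha|\le k}$, where $p_\alpha$ is a probability distribution on $\mathbb R^\alpha$ with finite second moments and any two of the distributions agree on their overlap. For a sum of functions of at most $k$ variables each, let $\tilde{\mathbb E}$ denote the expectation taken term by term. Using (1), define

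$$\mathrm{LCR}_k(F)=\inf_{\mathcal M_k}\tilde{\mathbb E}F .$$

This is the higher order relaxation of [21, Sec. 7] with all clusters of size at most $k$, connected or not. Requiring densities gives the same infimum, because we may add a small independent Gaussian to every variable.

We also consider the sum-of-squares strengthening. Let $\mathcal M_k^+$ consist of the families in $\mathcal M_{2k}$ such that $\tilde{\mathbb E}[g^2]\ge0$ whenever $g$ is a finite sum of bounded measurable functions of at most $k$ variables each. Its value satisfies

$$\mathrm{LCR}_k(F)\le\mathrm{LCR}_k^+(F)\le\min F.$$

A relaxation is *tight* if its value equals $\min F$.

### 3.2 THE FRAGMENTATION SCALE

Write $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$.

**Definition 3.** *For $\varepsilon>0$, the fragmentation scale $s_\varepsilon(G)$ is the least $k$ such that every nonempty $W\subseteq V$ contains a nonempty set $S$ with*

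$$|S|\le k\qquad\text{and}\qquad e(S,W\setminus S)\le\varepsilon|S|.$$

By removing such sets one after another, we can split any $W$ into pieces of size at most $s_\varepsilon(G)$ while cutting at most $\varepsilon|W|$ edges.

Call $G$ an *$\varepsilon$-expander* if $e(S,V\setminus S)>\varepsilon|S|$ whenever $1\le|S|\le n/2$. Such a graph has $s_\varepsilon(G)>n/2$.

At the other extreme are classes of graphs on which $s_\varepsilon$ is bounded for every $\varepsilon$. This condition is known as uniform local amenability [6]. For bounded-degree classes it is equivalent to Yu's *Property A*, by [6] and a theorem of Elek [10]. Examples are grids of a fixed dimension and bounded-degree graphs that exclude a fixed minor.

## 4 TIGHTNESS AT THE FRAGMENTATION SCALE

Our first result says that convexity implies convex decomposability at this scale.

**Theorem 4.1.** *For all $\Delta,\kappa\ge1$ there is $\varepsilon>0$ with the following property. Let $G$ have maximum degree at most $\Delta$, and let $k=\max\{2,s_\varepsilon(G)\}$. Then every $\kappa$-conditioned MRF on $G$ is CD with clusters of size $k$, and $\mathrm{LCR}_k$ is tight for it.*

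All proofs are in the appendix. Here we cut the graph at random so that each edge is rarely cut. The restriction of $F$ to a piece is strongly convex, and its spare curvature compensates for the cut edges.

### 4.1 PLANAR GRAPHS

For planar graphs, smooth cutoffs give an explicit bound that needs no assumption on the degree.

**Theorem 4.2.** *If $G$ is planar and $k\ge6\sqrt\kappa+8$, then $\mathrm{LCR}_k$ is tight for every $\kappa$-conditioned MRF on $G$.*

## 5 LOOSENESS BELOW THE FRAGMENTATION SCALE

We now state the converse of Theorem 4.1.

**Theorem 5.1.** *For all $\Delta\ge1$ and $\varepsilon>0$ there are $\kappa<\infty$ and $c>0$ with the following property. Every graph $G$ of maximum degree at most $\Delta$ carries an infinitely differentiable $\kappa$-conditioned MRF $F$ such that*

$$\mathrm{LCR}_k(F)\le \mathrm{LCR}^+_k(F)<\min F\qquad\text{for all } 2\le k\le c\,s_\varepsilon(G).$$

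The proof starts from a statement about graphs. A graph $M$ is an *$R$-bounded minor* of $G$ if its vertices can be represented by disjoint connected sets of at most $R$ vertices of $G$, called branch sets, so that adjacent vertices of $M$ have adjacent branch sets. A graph is *$N$-sparse* if every subgraph with $v$ vertices, $1\le v\le N$, has at most $1.1(v-1)$ edges.

**Lemma 5.2.** *For all $\Delta$, $\varepsilon>0$ and integers $d\ge1$ there is $R$ with the following property. If $G$ has maximum degree at most $\Delta$ and $s_\varepsilon(G)\ge R$, then $G$ has a nonempty $R$-bounded minor that is $(s_\varepsilon(G)/R)$-sparse and has all its degrees in $[d,33d]$.*

It is essential that $R$ does not grow with $G$, because the condition number will depend on $R$. The rest of the proof proceeds as follows:

- We view part of the minor as a system of variables and constraints, and give each incidence a sign. Sparsity yields locally consistent distributions under which all $m$ signed variables of a constraint equal $1$ with probability $1/(m+1)$.
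- We reward this event through one auxiliary scalar per constraint. The reward is nonconvex, and it lowers the relaxed objective below $F(0)$.
- We add convex walls that cost nothing in the relaxation. Wherever a reward term has negative curvature, either a wall supplies compensating curvature or the signed variables of the constraint are positive.
- For suitable signs, the second case is too rare to destroy convexity. Hence $F$ is strongly convex, with its minimum at $0$.

### 5.1 A CHARACTERIZATION OF GRAPH CLASSES

Theorems 4.1 and 5.1 immediately give the following.

**Corollary 5.3.** *For a class $\mathcal G$ of graphs of bounded degree, the following are equivalent.*

1. *$\sup_{G\in\mathcal G}s_\varepsilon(G)<\infty$ for every $\varepsilon>0$; that is, $\mathcal G$ has Property A.*
2. *For every $\kappa$ there is $k$ such that $\mathrm{LCR}_k$ is tight for all $\kappa$-conditioned MRFs on graphs in $\mathcal G$.*
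3. *The same holds for $\mathrm{LCR}_k^+$.*

**Corollary 5.4.** *For all $\Delta,\varepsilon$ there are $\kappa,c>0$ such that every $n$-vertex $\varepsilon$-expander of maximum degree at most $\Delta$ carries a $\kappa$-conditioned MRF for which $\mathrm{LCR}_k^+$ is not tight for any $2\le k\le cn$.*

### 5.2 RELATION TO CONVEX POLYNOMIAL OPTIMIZATION

For a polynomial $p$ on $[-1,1]^n$, the order $k$ Lasserre bound is the supremum of the numbers $\gamma$ such that

$$p-\gamma=q_0+\sum_i(1-x_i^2)q_i,$$

where the $q_i$ are sums of squares and every summand has degree at most $2k$.

**Corollary 5.5.** *For all $\Delta,\varepsilon$ there are constants $\kappa,d_0,c>0$ such that every $n$-vertex $\varepsilon$-expander of maximum degree at most $\Delta$ carries a pairwise polynomial $p$ of degree at most $d_0$ with the following properties. On $[-1,1]^n$ we have $I\preceq\nabla^2p\preceq\kappa I$, and for all $2\le k\le cn$ the order $k$ Lasserre bound is strictly below the minimum of $p$ on this box.*

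## 6 RELATED WORK

The closest work is [21], which assumes a convex decomposition and derives tightness. Ruozzi [17] characterizes exactness of the basic continuous relaxation through graph covers. Neither determines the cluster size needed for a convex energy. Without any convexity, clusters of size one more than the treewidth suffice [20].

For discrete models, Romero, Wrochna and Živný [16] show that the Sherali–Adams hierarchy gives approximation schemes on graphs that admit good random decompositions, extending Baker's method [2]. Theorem 4.1 uses the same idea, with strong convexity absorbing the approximation error. The passage from unweighted cuts to random partitions is known [10, 16], and we include a proof that preserves the size of the pieces. Theorem 4.2 combines Baker's layering with the IMS localization formula [8], applied to an averaged Hessian.

Charikar, Makarychev and Makarychev [7] prove polynomial lower bounds on cluster size for discrete problems on locally sparse graphs. For Max-Cut, clusters of sublinear size already exploit spectral information [15, 12]. Our linear bound therefore rests on parity constraints. The pseudo-distribution we use is that of Grigoriev [11] and Schoenebeck [18], in the form for linear codes due to Tulsiani [19]. Our contribution is to realize it within a well-conditioned convex energy on a prescribed graph. The choice of signs follows the method of Bilu and Linial [3]. Lemma 5.2 is related to Kun's construction of large-girth Lipschitz subgraphs of expanders [13]. We need, in addition, disjoint branch sets and sparsity up to a constant fraction of the expansion scale.

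Blekherman, Dey, Molinaro and Sun [5] study positive semidefiniteness of small principal submatrices, which corresponds to Gaussian LCR without a sparsity assumption. Convex forms need not be sums of squares [4]. The Lasserre hierarchy converges finitely on convex problems under regularity assumptions [14, 9], although the required order is not controlled by the input size alone [9]. Corollary 5.5 gives a linear lower bound on the order with the polynomial degree, the graph degree and the condition number all fixed.

## 7 DISCUSSION

On bounded-degree graphs, the worst-case cluster size for well-conditioned convex MRFs is the fragmentation scale, up to constant factors and a change of the tolerance. Semidefinite constraints do not improve on what a random partition achieves.

Our two bounds do not match in their dependence on $\kappa$ and $\varepsilon$, and the constants in Theorem 5.1 are large. It would be interesting to find the sharp tradeoff, and to decide whether the order $\sqrt\kappa$ in Theorem 4.2 is optimal. Our hard models are non-Gaussian, and we make no claim that restricted families of potentials need clusters of the same size.

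## A Proofs

### A.1 Proof of Thm. 4.1

Set $\delta=1/(\kappa\Delta)$, $T=4\Delta/\delta$ and $\varepsilon=\delta e^{-T}/4$. We first construct a random partition of $V$ into pieces of size at most $s_\varepsilon(G)$ that cuts each edge with probability at most $\delta$. By the minimax theorem and continuity, it suffices to show that for all positive edge weights $w$, some such partition cuts weight at most $\delta w(E)$.

Make isolated vertices singletons. For any other vertex $v$, let $\mu_v$ be the largest weight of an edge at $v$, so that $\sum_v\mu_v\le2w(E)$. Group the vertices by the value of $\lfloor\theta+T^{-1}\log\mu_v\rfloor$, where $\theta$ is uniform on $[0,1]$.

An edge $uv$ with $\mu_u\ge\mu_v$ has weight at most $\mu_v$. It joins different groups with probability at most $T^{-1}\log(\mu_u/\mu_v)\le\mu_u/(T\mu_v)$. So for some $\theta$ the weight between groups is at most $2\Delta w(E)/T=\delta w(E)/2$.

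Now split each group $W$ into pieces of size at most $s_\varepsilon(G)$, cutting at most $\varepsilon|W|$ edges. Within a group, $\mu$ varies by a factor of at most $e^T$. The additional weight cut is therefore at most $\varepsilon e^T\sum_v\mu_v\le\delta w(E)/2$. This proves the existence of the random partition $\mathcal P$.

Let $p_{ij}\le\delta$ be the probability that $ij$ is cut. For $S\subseteq V$ let

$$F_S(x_S)=F(x_S,0)-F(0)=\sum_{i\in S}g_i+\sum_{ij\in E,\ i,j\in S}g_{ij}.$$

Regrouping the terms of (1) gives

$$
\begin{aligned}
F-F(0)={}&\mathbb E_{\mathcal P}\sum_{S\in\mathcal P}\Big[F_S-\tfrac12|x_S|^2\Big]+\sum_{ij\in E}\Big[p_{ij}g_{ij}+\frac{x_i^2+x_j^2}{2\Delta}\Big]\\
&+\sum_i\Big[\Big(1-\frac{\deg i}{\Delta}\Big)\frac{x_i^2}{2}\Big].
\end{aligned}
$$

Each bracket is convex, because $\nabla^2F_S\succeq I$ and $p_{ij}\nabla^2g_{ij}\succeq-I/\Delta$. Thus $F$ is CD. Given a family in $\mathcal M_k$ with singleton means $\eta$, Jensen's inequality in each bracket gives $\tilde{\mathbb E}F\ge F(\eta)\ge\min F$. ∎

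### A.2 Proof of Thm. 4.2

We may assume that $G$ is connected, that the minimizer is $0$, and that $F(0)=0$. Taylor's formula, applied to each term of (1), gives

$$F(x)=\tfrac12x^\top H(x)x,\qquad H(x)=\int_0^12(1-t)\nabla^2F(tx)\,dt,$$

with $I\preceq H(x)\preceq\kappa I$.

Let $\ell(i)$ be the distance of $i$ from a fixed vertex. Write $H=H_0+H_1$, where $H_1$ contains the entries between different layers of $\ell$. Conjugating by the signs $(-1)^{\ell(i)}$ shows that $H_0-H_1\preceq\kappa I$.

Put $R=\lfloor2\sqrt\kappa\rfloor+1\ge3$ and $\beta=\cos(\pi/R)$. Since $(1-\beta)/(1+\beta)=\tan^2(\pi/2R)\le4/R^2\le1/\kappa$,

$$H':=H_0+\beta^{-1}H_1=\frac{1+\beta}{2\beta}H-\frac{1-\beta}{2\beta}(H_0-H_1)\succeq0.$$

Let $\chi(j)=\sqrt{2/R}\,\sin(\pi j/R)$ for integers $0<j<R$, and $\chi(j)=0$ otherwise. Then $\sum_j\chi(j)^2=1$ and $\sum_j\chi(j)\chi(j+1)=\beta$. With $x^a_i=\chi(\ell(i)-a)x_i$, we obtain the termwise identity

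$$2F(x)=\sum_{a\in\mathbb Z}Q_a(x),\qquad Q_a(x)=(x^a)^\top H'(x)\,x^a\ge0.$$

Each $Q_a$ is a sum of vertex and edge functions on layers $a,\dots,a+R$. Contracting all earlier layers and deleting all later ones leaves a planar graph of radius at most $R+1$. A planar graph of radius $r$ has treewidth at most $3r+1$ [22]. So these layers have a tree decomposition with bags of size at most $3R+5\le k$.

The distributions that a family in $\mathcal M_k$ assigns to these bags glue along the tree to a joint distribution. Hence $\tilde{\mathbb E}Q_a\ge0$ for every $a$, and $\tilde{\mathbb E}F\ge0$. ∎

### A.3 Proof of Lem. 5.2

Write $s=s_\varepsilon(G)$. We may assume $\varepsilon<\Delta$, since otherwise $s=1$. Let $L$ be a large integer depending only on $\Delta,\varepsilon,d$. All $o(1)$ terms refer to $L\to\infty$ and are uniform in $G$. Set

$$R=\max\{2(\Delta+1)^{6L},\ 33d(3L+1)\},\qquad N=s/R\ge1 .$$

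**Decay of the random walk.** By the definition of $s$, there is a nonempty $W$ in which every nonempty set $S$ of size less than $s$ has $e(S,W\setminus S)>\varepsilon|S|$. Let $\mathcal L$ be the Laplacian of $G[W]$ and let $P=I-\mathcal L/(2\Delta)$. This is a symmetric stochastic matrix with $0\preceq P\preceq I$.

If $f$ has support of size less than $s$, then integrating over the level sets of $f^2$ and applying Cauchy–Schwarz gives

$$\varepsilon|f|^2\le\sum_{uv\in E(G[W])}|f_u^2-f_v^2|\le\sqrt{2\Delta\, f^\top\mathcal Lf}\;|f|.$$

Thus $|Pf|^2\le f^\top Pf\le\rho^2|f|^2$, where $\rho^2=1-\varepsilon^2/(4\Delta^2)$. One step enlarges a support by a factor of at most $\Delta+1$. Consequently

$$|P^jf|\le\rho^j|f|\qquad\text{if } j\le6L \text{ and } |\operatorname{supp}f|\le N.\tag{2}$$

In particular, all entries of $P^j$ are at most $\rho^j$ for $j\le 6L$.

**Random links.** Put $p=L^{-3}$ and $\lambda=2d/p$. Declare each vertex of $W$ a *terminal* independently with probability $p$.

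Give each sequence $\omega=(\omega_0,\dots,\omega_{3L})$ the weight $w(\omega)=\prod_iP(\omega_i,\omega_{i+1})$. Select each sequence independently with probability $\lambda w(\omega)$, which is at most $\lambda\rho^{3L}\le1$. A selected walk whose endpoints are distinct terminals is a *link*.

For every $i$ and $v$, the walks with $\omega_i=v$ have total weight $1$. So the expected number of links is $(1-o(1))Z$, where $Z=|W|\lambda p^2$. Delete, simultaneously, every link of the following four types.

(a) It has $\omega_i=\omega_j$ for some $j-i\ge L$. By (2), the expected number of these is at most $(3L+1)^2\rho^LZ=o(Z)$.

(b) It meets a link with which it has no common endpoint. The expected number is at most $(3L+1)^2|W|\lambda^2p^4=o(Z)$.

(c) It shares an endpoint with another link $\omega'$ and, when both are read from that endpoint, $\omega_i=\omega'_j$ with $\max(i,j)>L$. For fixed orientations and indices, such pairs have total weight at most $\operatorname{tr}P^{i+j}\le|W|\rho^L$. The expected number is at most $4(3L+1)^2\lambda^2|W|\rho^L=o(Z)$. This type includes parallel links.

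(d) Its endpoints are $u,v$, and one of them has more than $32d$ links to terminals outside $\{u,v\}$. Given the link, the expected number of such links at each endpoint is at most $2\lambda p=4d$. By Markov's inequality, the expected number of this type is at most $Z/4$.

The remaining links form a simple graph of maximum degree at most $32d+1\le33d$.

**Sparsity.** Let $J$ be the simple graph on $W$ in which distinct vertices are adjacent if they are the endpoints of a selected walk. Its edges are independent, and $uv$ is present with probability at most $2\lambda P^{3L}(u,v)$.

Call $S$ *dense* if $h=|S|\le N$ and $J[S]$ is connected with more than $1.1(h-1)$ edges. Then $J[S]$ contains a spanning tree and at least $\lceil h/10\rceil$ further edges.

There are at most $4^h$ shapes of rooted trees on $h$ vertices. So the expected number of $h$-vertex trees of $J$ containing a given vertex is at most $(8\lambda)^h$. By (2), the edge probabilities inside any set of size $h\le N$ sum to at most $\lambda\rho^{3L}h$. Given the tree, the further edges therefore exist with probability at most

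$$\frac{(\lambda\rho^{3L}h)^{\lceil h/10\rceil}}{\lceil h/10\rceil!}\le(10e\lambda\rho^{3L})^{h/10}.$$

A given vertex thus lies in a dense set with probability at most

$$\sum_{h\ge1}\big[8\lambda(10e\lambda\rho^{3L})^{1/10}\big]^h,$$

which is exponentially small in $L$. Delete the at most $33d$ remaining links at each such vertex. The expected loss is $o(Z)$.

The expected number of surviving links is at least $(3/4-o(1))Z$. This exceeds $Z/2=dp|W|$, which is $d$ times the expected number of terminals. Fix an outcome in which the number of surviving links exceeds $d$ times the number of terminals. Repeatedly deleting vertices of degree less than $d$ leaves a nonempty graph $M$ with degrees in $[d,33d]$. None of its vertices lies in a dense set, so $M$ is $N$-sparse.

**Branch sets.** For $u\in V(M)$, let $C_u$ consist of the vertices at positions $0,\dots,L$ of the links of $M$ at $u$, read from $u$. These sets are connected. They are pairwise disjoint, since a common vertex would produce a link of type (a), (b) or (c).

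By (b) and (c), a vertex at a position strictly between $L$ and $2L$ on a link lies on no other link of $M$. The middle third of the link $uv$ therefore contains a path from $C_u$ to $C_v$ whose interior avoids all the sets $C_{u'}$ and all other links. Add this interior to one of $C_u,C_v$. Doing so for every link gives branch sets for $M$, each of size at most $33d(3L+1)\le R$. ∎

### A.4 Proof of Thm. 5.1

We use integers $m=2^j-1\ge31$ and $r=3j$, and a degree bound $D=33d$ with $d\ge16m$. We will choose $m$ and then $d$ as large absolute constants. Let $R$ be given by Lemma 5.2, and put $N=s_\varepsilon(G)/R$. By taking $c$ small, we may assume that $N$ exceeds any given constant.

#### A.4.1 Variables, Constraints and Signs

Take the minor $M$ from Lemma 5.2. Put each of its vertices in a set $U$ independently with probability $4m/d$. Let $\mathcal C$ consist of the vertices outside $U$ with at least $m$ neighbors in $U$.

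By Chebyshev's inequality, each vertex is in $\mathcal C$ with probability greater than $1/2$. Hence $|\mathcal C|>d|U|/(8m)$ for some outcome, which we fix. For each $\alpha\in\mathcal C$, keep exactly $m$ of its edges to $U$, and discard everything else.

We obtain an $N$-sparse bipartite $R$-bounded minor $B$ of $G$. We call the elements of $U$ *variables* and those of $\mathcal C$ *constraints*, and we identify a constraint with its set of variables. Each variable lies in at most $D$ constraints, and

$$D|U|\le264\,m|\mathcal C|,\qquad \mathcal C\neq\emptyset.\tag{3}$$

**Claim A.1.** *Given $m$ and $\zeta>0$, for all sufficiently large $D$ there are signs $\sigma_{\alpha i}\in\{\pm1\}$, $i\in\alpha\in\mathcal C$, with the following properties.*

*(S1) The matrix $A$ with zero diagonal and off-diagonal entries $A_{ii'}=\sum_{\alpha\ni i,i'}\sigma_{\alpha i}\sigma_{\alpha i'}$ satisfies $u^\top Au\le\zeta D|u|^2$ for all $u$.*

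*(S2) For every $S\subseteq U$ and $x\in\{\pm1\}^S$, at most $2^{1-r}D|S|$ constraints have both $|\alpha\cap S|\ge r$ and $\sigma_{\alpha i}x_i=1$ for all $i\in\alpha\cap S$.*

*Proof.* Choose the signs independently and uniformly, and put $\eta=\zeta^2/(4m)$. Call two variables adjacent if they share a constraint. For a connected set $S$, let $E_S$ be the event that (S2) fails for $S$, or that

$$|\psi^\top A\psi'|>\eta D|S|\quad\text{for some }\psi,\psi'\in\{0,\pm1\}^S.\tag{4}$$

For fixed $x,\psi,\psi'$, both conditions concern sums of at most $D|S|$ independent terms, one for each constraint that meets $S$. In (S2) the terms are indicators of mean at most $2^{-r}$. In (4) they have mean zero and absolute value at most $m^2$. Hoeffding's inequality and a union bound give

$$\Pr(E_S)\le20^{|S|}e^{-c'D|S|},\qquad c'=c'(m,\zeta)>0.$$

The event $E_S$ depends only on the signs $\sigma_{\alpha i}$ with $i\in S$. At most $(emD)^h$ connected sets of size $h$ contain a given variable. With weights $\pi_S=(8emD)^{-|S|}$, it follows that $\sum_{S'\cap S\ne\emptyset}\pi_{S'}\le|S|/7$. For large $D$,

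$$\Pr(E_S)\le\pi_Se^{-|S|}\le\pi_S\prod_{S'\cap S\ne\emptyset}(1-\pi_{S'}).$$

This is the hypothesis of the Lovász local lemma [1], so some choice of signs avoids every $E_S$. Summing over components, (S2) holds and (4) fails for every set $S$.

To prove (S1), write $u=\int_0^\infty\psi^a\,da$, where $\psi^a_i=\operatorname{sign}(u_i)\mathbf 1[|u_i|>a]$. Let $n_a$ be the size of the support of $\psi^a$, so that $\int_0^\infty a\,n_a\,da=|u|^2/2$. For $a\le b$,

$$|(\psi^a)^\top A\psi^b|\le\min\{\eta Dn_a,\ mDn_b\}.$$

Use the first bound when $b\le a\sqrt{m/\eta}$ and the second otherwise. Integrating gives $u^\top Au\le2\sqrt{\eta m}\,D|u|^2=\zeta D|u|^2$. ∎

#### A.4.2 The Locally Consistent Solution

Label the variables of each constraint by the $m$ nonzero vectors of $\mathbb F_2^j$. Let $\nu$ be the distribution of $z_a=(-1)^{a\cdot b}$, $a\neq0$, for uniform $b\in\mathbb F_2^j$. With probability $1/(m+1)$ all coordinates equal $1$, and otherwise their sum is $-1$. In particular, $\mathbb E_\nu(\sum_a z_a)^2=m$.

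Call a subset of a constraint a *check* if its labels sum to zero. Checks are closed under symmetric difference, and a nonempty check has at least three elements. Under $\nu$, the monomial $z^S=\prod_{a\in S}z_a$ has mean $1$ if $S$ is a check and mean $0$ otherwise.

Put $N'=N/(m+1)-1$ and $q=\lfloor N'/6\rfloor$. We may assume $q\ge8m$.

**Claim A.2.** *There is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $q$ on $\{\pm1\}^U$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le q/2$. Under it, $(\sigma_{\alpha i}x_i)_{i\in\alpha}$ has distribution $\nu$ for each $\alpha$.*

*Proof.* A *derivation* $\tau$ assigns a check $\tau_\alpha$ to every constraint. Let $|\tau|$ be the number of nonempty checks and $\partial\tau$ their symmetric difference.

Suppose $0<|\tau|\le N'$. The incidences used by $\tau$ form a subgraph of $B$ with $e$ edges and at most $N$ vertices. It has $|\tau|\le e/3$ constraints and at most $(e+|\partial\tau|)/2$ variables. Sparsity gives $e\le1.1(5e/6+|\partial\tau|/2)$, so $e\le6.6|\partial\tau|$. Hence

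$$|\tau|\le N'\quad\Longrightarrow\quad|\tau|\le3|\partial\tau|.\tag{5}$$

Call a set $S$ of size at most $q$ *derivable* if $S=\partial\tau$ with $|\tau|\le3q$. Applying (5) to the sum of two derivations shows that $\tau$ is unique. Define $\tilde{\mathbb E}x^S=\prod_\alpha\prod_{i\in\tau_\alpha}\sigma_{\alpha i}$ if $S$ is derivable, and $\tilde{\mathbb E}x^S=0$ otherwise.

If $S,S'$ are derivable and $|S\triangle S'|\le q$, then (5) shows that $S\triangle S'$ is derivable, and its value is the product of their values. Thus "$S\triangle S'$ is derivable" is an equivalence relation on sets of size at most $q/2$. The moment matrix is block diagonal with respect to its classes. On the class of $S_0$, its entries are $\tilde{\mathbb E}x^{S\triangle S_0}\cdot\tilde{\mathbb E}x^{S'\triangle S_0}$. So it is positive semidefinite.

Every check of $\alpha$ is derivable with the required value. Conversely, let $S\subseteq\alpha$ be derived by $\tau$, and replace $\tau_\alpha$ by $\tau_\alpha\triangle S$. In the resulting subgraph every variable has even degree, and every constraint except possibly $\alpha$ has degree at least three. If it has $e>0$ edges, then it has at most $5e/6+1$ vertices, which contradicts sparsity. Hence $S=\tau_\alpha$ is a check, and all moments on $\alpha$ agree with those of $\nu$. ∎

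#### A.4.3 The Energy

Fix smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ and $\xi:\mathbb R\to\mathbb R$ as follows:

- $\chi_1=0$ on $(-\infty,0.9]$ and $\chi_1=1$ on $[1,\infty)$.
- $\chi_2=0$ on $(-\infty,0.8]$ and $\chi_2=1$ on $[0.85,\infty)$.
- $\xi$ has compact support, and $\xi(z)=(z-1)^2$ on $[-2,2]$.

For positive constants $\Lambda$ and $K\le m$ to be chosen below, define

$$h(z,y)=-300\,m\,\chi_1(y/m)+K\chi_2(y/m)\,\xi(z),$$

$$\varphi(z,y)=\frac\Lambda2\Big(\frac{y^2}{m}-2yz+z^2\Big)+h(z,y).$$

The walls are built from two positive definite quadratic forms,

$$Q(z,y)=\Big(z-\frac ym\Big)^2+\Big(\frac ym\Big)^2,\qquad Q'(x,x')=\Big(\frac{x+x'}{2m}\Big)^2+\big(200R(x-x')\big)^2.$$

Let $\Omega$ be smooth, convex and nondecreasing, zero on $(-\infty,1.1]$ and affine on $[1.2,\infty)$. The *walls* $\Omega(Q)$ and $\Omega(Q')$ are convex and have bounded Hessians. A wall is *active* at a point if its quadratic form is at least $1.2$ there. Choose the slope of $\Omega$ so that an active wall has Hessian at least the $2\times2$ identity.

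Choose a rooted spanning tree in each branch set of $B$. For each incidence $i\in\alpha$, choose an edge of $G$ between the two branch sets. Denote the coordinates at its endpoints by $x_{\alpha i}$, on the side of $i$, and $y_{\alpha i}$, on the side of $\alpha$. Put $z_{\alpha i}=\sigma_{\alpha i}x_{\alpha i}$, and let $x_i$ be the coordinate at the root of variable $i$. Define

$$F_0=\frac D2\sum_{i\in U}x_i^2+\sum_{\alpha}\sum_{i\in\alpha}\varphi(z_{\alpha i},y_{\alpha i}),$$

$$F_1=\sum_{\alpha}\sum_{i\in\alpha}\Omega\big(Q(z_{\alpha i},y_{\alpha i})\big)+\sum_{\text{tree edges }ab}\Big[\tfrac12(x_a-x_b)^2+\Omega\big(Q'(x_a,x_b)\big)\Big].$$

Our model is $F=F_0+\Lambda'F_1$ for a large constant $\Lambda'$, plus $x_a^2/2$ for each vertex $a$ outside the branch sets. These extra vertices are decoupled, and we set them to zero in what follows.

The function $F$ is a smooth pairwise MRF on $G$ with $F(0)=0$ and $\nabla F(0)=0$. Every term has a bounded Hessian and $G$ has bounded degree. So $\|\nabla^2F\|$ is bounded independently of $G$.

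#### A.4.4 The Relaxed Value Is Negative

For $x\in\{\pm1\}^U$, give the whole branch set of variable $i$ the value $x_i$. Give the whole branch set of constraint $\alpha$ the value $y_\alpha=\sum_{i\in\alpha}\sigma_{\alpha i}x_i$. Each coordinate of the model is then a function of at most $m$ Boolean variables.

For $k\le q/(4m)$, Claim A.2 therefore defines a family in $\mathcal M_k^+$. Its probabilities are nonnegative because an indicator equals its own square.

Under this family, $(z_{\alpha i},y_{\alpha i})$ is either $(1,m)$ or $(\pm1,-1)$. Thus $Q\le1.1$ and $Q'\le1$, and every term of $F_1$ vanishes. The quadratic parts of $\varphi$ at $\alpha$ sum to $\frac\Lambda2(m-y_\alpha^2)$, which has mean zero. The terms $h$ at $\alpha$ sum to $-300m^2$ when $y_\alpha=m$, and to zero otherwise. By (3),

$$\tilde{\mathbb E}F=\frac{D|U|}2-\frac{300m^2}{m+1}|\mathcal C|\le(132-150)\,m|\mathcal C|=-18m|\mathcal C|.\tag{6}$$

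#### A.4.5 The Energy Is Strongly Convex

Fix any point at which to evaluate the Hessian. Call a node of $B$ *pinned* if some active wall involves a vertex of its branch set, and *free* otherwise. Write $t_{\alpha i}=y_{\alpha i}/m$. We use two consequences of this definition.

- The coordinates in the branch set of a free node differ by at most $0.01$.
- If either $i$ or $\alpha$ is free, then $(z_{\alpha i}-t_{\alpha i})^2+t_{\alpha i}^2<1.2$. In particular, $|z_{\alpha i}|<2$.

**Directions constant on branch sets.** Consider a direction equal to $u_i$ on the branch set of $i$ and to $v_\alpha$ on that of $\alpha$, and equal to zero on all pinned nodes. Let $H(u,v)$ be the second derivative of $F_0$ in this direction. We show that

$$H(u,v)\ge\frac{|u|^2+|v|^2}{6m}.\tag{7}$$

Let $a_\alpha=(\sigma_{\alpha i}u_i)_{i\in\alpha}$, and let $b_\alpha=v_\alpha-\sum_{i\in\alpha}a_{\alpha i}$. Completing the square in the quadratic part of $\varphi$ gives

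$$H(u,v)=D|u|^2-\Lambda u^\top Au+\Lambda\sum_\alpha b_\alpha^2+\sum_\alpha H_\alpha,\tag{8}$$

where the contribution of $h$ is

$$H_\alpha=\sum_{i\in\alpha}\Big[K\chi_2\xi''a_{\alpha i}^2+\frac{2K}m\chi_2'\xi'a_{\alpha i}v_\alpha+\Big(\frac K{m^2}\chi_2''\xi-\frac{300}m\chi_1''\Big)v_\alpha^2\Big].$$

Here $\chi_1,\chi_2$ are evaluated at $t_{\alpha i}$ and $\xi$ at $z_{\alpha i}$. If $a_{\alpha i}\ne0$, then $i$ is free and $\xi''=2$. Hence $H_\alpha\ge0$ if $\alpha$ is pinned, or if all its $t_{\alpha i}$ are at most $0.8$.

Call the remaining constraints *lit*. A lit constraint is free, so all its $t_{\alpha i}$ are at least $0.79$. Therefore

$$z_{\alpha i}>0.79-\sqrt{1.2-0.79^2}>0.03\qquad\text{for all }i\in\alpha .$$

It follows that

$$\sigma_{\alpha i}x_i>0\quad\text{whenever $\alpha$ is lit and $i\in\alpha$ is free.}\tag{9}$$

For a lit constraint, set $\theta=1$ if some $t_{\alpha i}$ exceeds $0.9$, and $\theta=0$ otherwise. If $\theta=1$, then $\chi_2=1$ at all its incidences. If $\theta=0$, then $\chi_1''=0$ at all of them. Using $v_\alpha^2\le2b_\alpha^2+2\|a_\alpha\|_1^2$ and $K\le m$, we obtain

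$$H_\alpha\ge2K\theta|a_\alpha|^2-C\Big(\theta+\frac Km\Big)\|a_\alpha\|_1^2-Cb_\alpha^2,$$

where $C$ depends only on the fixed functions $\chi_1,\chi_2,\xi$.

Let $a_\alpha^*$ be the $r$-th largest absolute value of an entry of $a_\alpha$. Separating the $r$ largest entries gives

$$\|a_\alpha\|_1^2\le2r|a_\alpha|^2+2m^2(a_\alpha^*)^2.$$

Choose $K=Cr$, which is at most $m$ for large $m$. The terms containing $\theta|a_\alpha|^2$ cancel, leaving

$$H_\alpha\ge-\frac{2K^2}m|a_\alpha|^2-4Cm^2(a_\alpha^*)^2-Cb_\alpha^2.\tag{10}$$

We have $\sum_\alpha|a_\alpha|^2\le D|u|^2$. For the middle term, let $S_\lambda=\{i:u_i^2>\lambda\}$, which consists of free variables. If $(a^*_\alpha)^2>\lambda$, then $|\alpha\cap S_\lambda|\ge r$. By (9), we may apply (S2) to the signs of the $x_i$ on $S_\lambda$. Since $2^r=(m+1)^3$,

$$\sum_{\alpha\text{ lit}}(a_\alpha^*)^2\le\int_0^\infty2^{1-r}D|S_\lambda|\,d\lambda=\frac{2D|u|^2}{(m+1)^3}.\tag{11}$$

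Now fix $m$ so large that $K\le m$ and $(2K^2+8C)/m\le1/4$. This is possible because $K=O(\log m)$. Set $\Lambda=C+1$ and $\zeta=1/(4\Lambda)$, and then fix $d$ large enough for Claim A.1. Combining (8), (S1), (10) and (11) gives

$$H(u,v)\ge\frac D2|u|^2+\sum_\alpha b_\alpha^2.$$

Since $|v|^2\le2\sum_\alpha b_\alpha^2+2mD|u|^2$, this proves (7).

**Arbitrary directions.** Write a direction as $w=\bar w+w'$. On the branch set of a free node, $\bar w$ equals the value of $w$ at the root. On that of a pinned node, $\bar w=0$. By (7),

$$\bar w^\top\nabla^2F_0\,\bar w\ge\mu|\bar w|^2,\qquad\mu=\frac1{6mR}.$$

On a free branch set, each entry of $w'$ is a sum of fewer than $R$ differences of $w$ along tree edges. On a pinned branch set, it is such a sum plus the value of $w$ at an endpoint of an active wall. Cauchy–Schwarz and convexity of the walls therefore give

$$w^\top\nabla^2F_1\,w\ge|w'|^2/R^2.$$

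Let $C'$ be a bound on $\|\nabla^2F_0\|$ that is independent of $G$. Then

$$w^\top\nabla^2F\,w\ge\mu|\bar w|^2-2C'|\bar w||w'|+\Big(\frac{\Lambda'}{R^2}-C'\Big)|w'|^2.$$

With $\Lambda'=R^2(1+C'+2C'^2/\mu)$, the right side is at least $\frac\mu2|\bar w|^2+|w'|^2\ge\frac\mu4|w|^2$.

Thus $4F/\mu$ is $\kappa$-conditioned for some $\kappa$ depending only on $\Delta$ and $\varepsilon$. Since $\nabla F(0)=0$, its minimum is $0$. By (6), the relaxation is not tight for any $2\le k\le q/(4m)$. Finally, $q/(4m)$ is at least a constant multiple of $s_\varepsilon(G)$. ∎

### A.5 Proof of Cor. 5.5

We may assume that $n$ is large. Use the model and the locally consistent family of A.4. The family is supported in $[-m,m]$ in each coordinate. The vertex potentials are quadratic. The nonzero edge potentials come from a finite list that depends only on $\Delta$ and $\varepsilon$, and by (3) they occupy $O(|\mathcal C|)$ edges.

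Approximate each potential on the list by a polynomial, within $\delta$ in the $C^2$ norm on $[-m,m]^2$. On the box, this changes the Hessian by $O(\delta)$ in operator norm. It changes the minimum and the relaxed objective by $O(\delta|\mathcal C|)$. For a sufficiently small constant $\delta$, strong convexity and the strict gap from (6) both persist. Rescaling the variables and the objective gives a polynomial $p$ on $[-1,1]^n$ with the stated degree and Hessian bounds, and with $\tilde{\mathbb E}p<\min p$.

In an order $k$ certificate, every summand is a sum of squares of sums of functions of at most $k$ variables. For the terms $(1-x_i^2)q_i$, this follows by absorbing $\sqrt{1-x_i^2}$ into the squares. Applying $\tilde{\mathbb E}$ gives $\gamma\le\tilde{\mathbb E}p<\min p$ for all $2\le k\le cn$. ∎
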